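# The Best Fixed Basis for Sums of Squares with Linear and Second Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basis pursuit scheme of Ahmadi and Hall replaces a sum of squares program by linear programs (LPs) or second order cone programs (SOCPs), and searches for a polynomial basis suited to the instance. We ask how well one basis can do if it is chosen before the instance is seen. We judge a basis by the worst-case error of the bound it gives on the minimum of a form, relative to the range of that form. For binary forms of degree $2d$, this error is at least exponential in $d$ in the monomial basis. We prove that in the best basis it has order exactly $\log d/\log\log d$, for LPs and SOCPs alike. More generally, for trigonometric polynomials in $r$ variables and Gram matrices of factor width $k$, the optimal approximation ratio has order $(\log d/\log(k\log d))^r$. When instead the degree is fixed and the number of variables grows, no basis improves on the monomials by more than a constant factor.

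## 1. Introduction

Many problems in optimization and control require a polynomial $p$ to be nonnegative. This is usually enforced by asking that $p=z^TQz$, where $z$ is a vector of monomials and $Q$ is positive semidefinite. Ahmadi and Majumdar [3] proposed to take $Q$ diagonally dominant or scaled diagonally dominant. The polynomial is then called *dsos* or *sdsos*, and the semidefinite program becomes an LP or an SOCP.

These cheaper conditions depend on the basis $z$. Ahmadi and Hall [2] turned this dependence into an algorithm, which replaces $z$ by $Uz$ and updates $U$ from a Cholesky factor of the last solution. Refinements appear in [14, 15]. In all of these methods, the basis is fitted to one instance. Our question is the following: *how good is the best basis that has to serve all instances at once?*

A small example shows that the choice matters. The form $p=\operatorname{Im}(x+iy)^{2d}$ lies between $-1$ and $1$ on the unit circle. Suppose we want to certify that $p\ge -K$ there by decomposing
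$$K(x^2+y^2)^d+p. \tag{1.1}$$
Define a linear functional $L$ as follows. It sends $x^{2d-j}y^j$ to $1$ if $j$ is even, and to minus the sign of its coefficient in $p$ if $j$ is odd. Then $L$ is nonnegative on squares of binomials, and its value on (1.1) is $K2^d-2^{2d-1}$. So (1.1) is sdsos in the monomial basis only if $K\ge 2^{d-1}$.

In the Fourier basis, $K=1$ suffices, because (1.1) then equals $(\operatorname{Re}(x+iy)^d+\operatorname{Im}(x+iy)^d)^2$. However, that basis has bad instances of its own. If $q$ combines two of its elements, the Fourier coefficients of $q^2$ have absolute sum at most four times the mean of $q^2$. Taking $p$ to be the real part of a normalized Rudin–Shapiro polynomial therefore forces $K$ to be of order at least $\sqrt d$.

We show that a suitable basis handles every $p$ with $|p|\le1$ using
$$K=O(\log d/\log\log d),$$
and that no basis achieves a smaller order. The upper bound uses a single LP, with a Gram matrix of the usual size and no multiplier. The lower bound also holds for SOCPs, and even for polynomially many bases used together. Earlier work, discussed in Remark 4.5, concerns exact representations, multipliers, or a growing number of variables. We know of no previous estimate for the best basis as the degree grows.

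### 1.1. Organization of this paper

Section 2 defines the cones and their approximation ratio, and states the main theorem. Section 3 constructs the basis from polynomials that are localized in both position and frequency. Section 4 proves the matching lower bound by evaluating squares on a random tree of points in the complex unit disc. Section 5 treats forms of fixed degree in many variables and lists two open problems.

## 2. Preliminaries

Let $e(t)=e^{2\pi it}$. For $t\in\mathbb T=\mathbb R/\mathbb Z$, let $|t|$ be the distance to $0$. The *spectrum* of a trigonometric polynomial is its set of frequencies, and $\|\cdot\|$ is the supremum norm. The Fejér kernel $F_w=\frac1w|\sum_{\nu=0}^{w-1}e(\nu t)|^2$ has integral $1$ and Fourier coefficients $(1-|\nu|/w)_+$.

Fix $r\ge1$. Let $V_d$ be the space of real polynomials in $r$ pairs of variables $(x_i,y_i)$ that are homogeneous of degree $d$ in each pair. Its dimension is $N=(d+1)^r$, and $r=1$ gives binary forms. We substitute $(x_i,y_i)=(\cos\pi t_i,\sin\pi t_i)$. Then $V_{2d}$ becomes the space of real trigonometric polynomials with spectrum in $[-d,d]^r$, and $\prod_i(x_i^2+y_i^2)^d$ becomes the constant $1$.

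Let $P_d$ be the space of complex trigonometric polynomials with spectrum in $[0,d]^r$. Every $g\in P_d$ can be written uniquely as
$$g=e\big(\tfrac d2(t_1+\dots+t_r)\big)\,(u_g+iv_g),\qquad u_g,v_g\in V_d, \tag{2.1}$$
and every pair in $V_d$ arises this way. In particular, $|g|^2=u_g^2+v_g^2$.

We write $A\lesssim B$ or $A=O(B)$ for $A\le CB$, and $A\asymp B$ when this holds in both directions. Until Section 5, constants depend only on $r$, and $d$ is large in terms of $r$. We have not tried to optimize constants.

### 2.1. DSOS and SDSOS cones in a given basis

Let $z$ list the monomials of $V_d$. Let $U$ be a real $N\times N$ matrix, and write $Uz=(b_1,\dots,b_N)$.

**Definition 2.1** ([2, 3]). The cone $DSOS(U)$ is generated by the squares $b_i^2$ and $(b_i\pm b_j)^2$. The cone $FW_k(U)$ is generated by the squares of linear combinations of at most $k$ of the $b_i$. We set $SDSOS(U)=FW_2(U)$.

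These are the polynomials $z^TU^TQUz$ with $Q$ diagonally dominant, of factor width at most $k$, or scaled diagonally dominant, respectively [3, 5]. Optimizing over $DSOS(U)$ is an LP, and optimizing over $SDSOS(U)$ is an SOCP.

### 2.2. The approximation ratio of a basis

**Definition 2.2.** For a convex cone $\mathcal C\subseteq V_{2d}$ of nonnegative forms, let
$$\kappa(\mathcal C)=\inf\{K:\ K+p\in\mathcal C\text{ for all }p\in V_{2d}\text{ with }\|p\|\le1\}.$$

We always have $\kappa\ge1$. If $\kappa$ is finite and $\gamma(p)=\sup\{\gamma:p-\gamma\in\mathcal C\}$, then shifting and scaling $p$ gives
$$\sup_{p\text{ nonconstant}}\frac{p_{\min}-\gamma(p)}{p_{\max}-p_{\min}}=\frac{\kappa(\mathcal C)-1}{2}.$$
So $\kappa$ measures the usual relative error of the relaxation.

**Theorem 2.3.** *For fixed $r$, uniformly in $2\le k\le N$,*
$$\inf_U\kappa(DSOS(U))\asymp\Big(\frac{\log d}{\log\log d}\Big)^r,\qquad \inf_U\kappa(FW_k(U))\asymp\Big(\frac{\log d}{\log(k\log d)}\Big)^r.$$

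Thus SOCPs, and even semidefinite blocks of polylogarithmic size, gain only a constant factor over LPs. A bounded ratio is attainable exactly when $k\ge d^{\epsilon}$ for some fixed $\epsilon>0$.

**Remark 2.4.** As in [2], we allow singular $U$, but invertible matrices give the same infima. Indeed, for $K>\kappa$ the compact set $\{K+p:\|p\|\le1\}$ lies in the interior of the cone. It therefore lies in the interior of the convex hull of finitely many elements $z^TU^TQ_iUz$ of the cone. This containment survives small perturbations of $U$.

## 3. Constructing a good basis

We will write $p$ as a sum of products $g\bar h$, where $g$ lies in one of a list of small subspaces and $h$ is one of a list of fixed polynomials. Completing the squares then costs $\frac12\sum(|g|^2+|h|^2)$. In one variable, each frequency band contributes $O(1)$ to this cost. Dyadic bands would give a total of $\log d$, and we save a factor $\log\log d$ by using wider bands.

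Sampling frequency bands in this way is standard in harmonic analysis; see, e.g., [12]. The additional constraints here are that no frequency may leave $[0,d]$ and that only $N$ basis elements are available. In Subsections 3.1 and 3.2 we take $r=1$, and all constants are absolute.

### 3.1. Localizing one frequency band

Fix a positive integer $w$, called the *scale*. For $i,i'\in\mathbb Z/2w\mathbb Z$, put
$$\rho_i(t)=\big(1+w|t-\tfrac{i}{2w}|\big)^{-2},\qquad \lambda_{ii'}=\rho_i\big(\tfrac{i'}{2w}\big).$$
Let $h=c(\sum_{\nu=0}^{w-1}e(\nu t))^2$, with $c>0$ chosen so that $2w\int|h|^2=1$, and let $h_i(t)=h(t-\frac i{2w})$. The square has fewer than $2w$ coefficients, which sum to $w^2$. Hence $c\le w^{-2}$ by Cauchy–Schwarz. Since $|h|^2$ has spectrum in $(-2w,2w)$, we obtain
$$\sum_i|h_i|^2=1,\qquad |h_i|\lesssim\rho_i,\qquad \sum_{i,i'}\lambda_{ii'}\big(\rho_i^2+|h_{i'}|^2\big)\lesssim1. \tag{3.1}$$

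**Lemma 3.1.** *Let $\ell$ be a positive integer, and let $B$ be an interval with integer endpoints and length at most $\ell w$. There are spaces $A_i$ of dimension at most $\ell+3$, with spectrum in $B+[-w,w]$, and linear maps $R_i$ into $A_i$ with the following properties. If $g$ has spectrum in $B$, then $g=\sum_iR_ig$. If also $|g|\le\rho_{i'}$ pointwise, then $|R_ig|\lesssim\lambda_{ii'}\rho_i$ pointwise.*

*Proof.* Let $\varphi$ have Fourier coefficients that equal $1$ on $B$ and decrease linearly to $0$ at distance $w$ from $B$. Then $(1-e(t))\varphi(t)$ is the difference of two averages of $w$ consecutive exponentials. So $|t||\varphi(t)|\lesssim(1+w|t|)^{-1}$, and
$$\min(1,w|t|)\,|\varphi(t)|\lesssim w(1+w|t|)^{-2}. \tag{3.2}$$

Let $s$ range over $S=(\ell+2)w$ equally spaced points of $\mathbb T$. As a function of $s$, the product $g(s)\varphi(t-s)$ has spectrum in $(-S,S)$. Therefore $g(t)=\frac1S\sum_sg(s)\varphi(t-s)$. The hat functions $\chi_i(t)=(1-2w|t-\frac i{2w}|)_+$ sum to $1$. Define
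$$R_ig(t)=\frac1S\sum_s\chi_i(s)g(s)\varphi(t-s),$$
and let $A_i$ be the span of the at most $\ell+3$ translates of $\varphi$ with $\chi_i(s)\ne0$. Only the last claim remains to be shown.

We have
$$R_ig(t)=\chi_i(t)g(t)+\frac1S\sum_s(\chi_i(s)-\chi_i(t))\,g(s)\varphi(t-s).$$
On the support of $\chi_i$ we have $\rho_{i'}\asymp\lambda_{ii'}$ and $\rho_i\asymp1$, which bounds the first term. By (3.2), the contribution of $s$ to the second term is
$$\lesssim\frac wS\,\rho_{i'}(s)(1+w|t-s|)^{-2}.$$
If $\chi_i(t)=0$, at most $\ell+3$ points $s$ contribute, each by $O(\lambda_{ii'}\rho_i(t)/\ell)$. If $\chi_i(t)\ne0$, we use the fact that one of $|t-s|$ and $|s-\frac{i'}{2w}|$ is at least $\frac12|t-\frac{i'}{2w}|$. Splitting the sum accordingly bounds it by $O(\rho_{i'}(t))=O(\lambda_{ii'}\rho_i(t))$. ∎

The last bound does not depend on $\ell$. This is what allows us to use wide bands.

### 3.2. Factoring a bounded polynomial

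Choose scales $1=w_0<w_1<\dots<w_J=w$ that are powers of two, with $J\ge1$ and $D:=\lfloor d/w\rfloor\ge100$. A *cell* is a subspace $A\subseteq P_d$ together with a positive continuous weight $\rho$. A *window* is an element of $P_d$.

**Proposition 3.2.** *There is a finite set of indices $\alpha$, each with a cell $(A_\alpha,\rho_\alpha)$, a window $h_\alpha$, a number $\lambda_\alpha>0$ and a linear map $T_\alpha$ into $A_\alpha$, such that:*

1. *For every complex $p$ with spectrum in $[-d,d]$,*
$$p=\sum_\alpha\lambda_\alpha(T_\alpha p)\overline{h_\alpha},\qquad |T_\alpha p|\lesssim\rho_\alpha\|p\|.$$
2. *We have $\sum_\alpha\lambda_\alpha(\rho_\alpha^2+|h_\alpha|^2)\lesssim J+D$ pointwise.*
3. *Each cell and each window has spectrum in an interval of length at most $10w$.*
4. *The distinct cells and windows are divided into levels $0,\dots,J$. Level $j<J$ has $O(w_j)$ of each, and its cells have dimension $O(w_{j+1}/w_j)$. Level $J$ has $O(w\sqrt D)$ of each, and its cells have dimension $O(1)$.*

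*In particular, the number of distinct windows and the sum of the dimensions of the distinct cells are $O(d/\sqrt D)$.*

*Proof.* We split $p$ linearly into $O(J+D)$ pieces $f$ with $\|f\|\lesssim\|p\|$. To a piece we assign a scale and an integer shift $\sigma$, and we use the windows $\tilde h_{i'}=e(\sigma t)h_{i'}$ of that scale. If $B$ contains the spectrum of every $f\tilde h_{i'}$, then
$$f=\sum_{i'}(f\tilde h_{i'})\overline{\tilde h_{i'}}=\sum_{i,i'}\lambda_{ii'}\big[\lambda_{ii'}^{-1}R_i(f\tilde h_{i'})\big]\overline{\tilde h_{i'}}.$$
The bracket defines $T_\alpha p$. Lemma 3.1 and (3.1) then give (1) and (2). It remains to choose the pieces so that all spectra stay in $[0,d]$ and (3) and (4) hold.

*Frequencies near $\pm d$.* The kernel $\Phi_v=2F_{2v}-F_v$ has $L^1$ norm at most $3$. Its coefficients equal $1$ on $[-v,v]$ and vanish outside $(-2v,2v)$. Put $p_j^\pm=(e(\pm dt)\Phi_{5w_j})*p$. For $j<J$, we use scale $w_j$ with the following data.

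| piece | spectrum contained in | shift $\sigma$ | interval $B$ |
|---|---|---|---|
| $p^+_{j+1}-p^+_j$ | $[d-10w_{j+1},\,d-5w_j]$ | $0$ | $[d-10w_{j+1},\,d-3w_j]$ |
| $p^-_{j+1}-p^-_j$ | $[-d+5w_j,\,-d+10w_{j+1}]$ | $d-2w_j$ | $[3w_j,\,10w_{j+1}]$ |

These form level $j$, with $\ell=10w_{j+1}/w_j$. We add to level $0$ the two terms $p_0^+\cdot\bar1$ and $(e(dt)p_0^-)\overline{e(dt)}$, with $\lambda=\rho=1$. Their cells consist of all polynomials with spectrum in $[d-10,d]$ and in $[0,10]$, respectively.

*The other frequencies.* The remainder $p^\circ=p-p_J^+-p_J^-$ has spectrum in $[-d+5w,d-5w]$. It is the sum of the pieces $f_a=(e(awt)F_w)*p^\circ$ over the integers $|a|\le D-4$. The spectrum of $f_a$ lies in $[(a-1)w,(a+1)w]$. Write
$$a=a_1-a_2,\qquad a_1\in[2,D-4],\quad a_2\in[0,D-2], \tag{3.3}$$
with $a_1,a_2$ integers. We use scale $w$, shift $a_2w$, and $B=[(a_1-1)w,(a_1+3)w]$. These pieces form level $J$. Their cells depend on $a$ only through $a_1$, and their windows only through $a_2$.

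It now suffices to solve (3.3) for all $a$ with $O(\sqrt D)$ values of $a_1$ and $a_2$. This is the classical sparse ruler construction. Let $s=\lceil\sqrt D\rceil$. In each range, mark the multiples of $s$ and the integers within $s$ of an endpoint. The solutions of (3.3) form a nonempty run $(a_1+i,a_2+i)$, $0\le i\le i^*$. One coordinate starts at its lower endpoint, and one ends at its upper endpoint.

If $i^*\ge s$, the coordinate starting at its lower endpoint is marked for all $i<s$, and the other is a multiple of $s$ for one such $i$. If $i^*<s$, the two endpoint conditions concern different coordinates, because both ranges are longer than $s$. Both coordinates are then marked. ∎

### 3.3. From products to squares

We return to $r$ variables. Completing the squares will leave an error with low frequencies. We absorb it by combining a positive kernel with a quadrature rule, as in [9].

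**Lemma 3.3.** *Let $v$ be a positive integer with $4v\le d$. There is a set $\mathcal G_0$ of at most $(5v)^r$ elements of $P_d$ with the following property. If $E$ is real with spectrum in $[-v,v]^r$ and $K\ge2^r\|E\|$, then $K-E$ is a nonnegative combination of the $|g|^2$, $g\in\mathcal G_0$.*

*Proof.* On polynomials with spectrum in $[-v,v]$, we have $F_{4v}*f=f-\frac14(f-F_v*f)$. This operator is within $\frac12$ of the identity, so its inverse has norm at most $2$. Hence $K-E=F_{4v}^{\otimes r}*(K-G)$, where $G$ is real, has spectrum in $[-v,v]^r$, and satisfies $\|G\|\le2^r\|E\|\le K$. The integrand of this convolution has spectrum in $(-5v,5v)^r$. The integral therefore equals an average over a grid of $(5v)^r$ points. Each translate of $F_{4v}^{\otimes r}$ is $|g|^2$ for some $g\in P_d$. ∎

*Proof of the upper bounds in Theorem 2.3.* We will construct a set $\mathcal G\subseteq P_d$ with $|\mathcal G|\le N/2$. We let $Uz$ list the forms $u_g,v_g$ of (2.1) for $g\in\mathcal G$, padded with zeros. Then $|g|^2$ and $|g+h|^2$ lie in $DSOS(U)$ for all $g,h\in\mathcal G$. Also, $|g|^2\in FW_k(U)$ whenever $g$ is a complex combination of at most $k/2$ elements of $\mathcal G$.

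Let $D_0$ be a large constant, and let $w$ be the largest power of two not exceeding $d/D_0$. Apply Proposition 3.2 in each variable and take tensor products of the cells, weights, windows and maps. Applying (1) one variable at a time, we get for every $p\in V_{2d}$ with $\|p\|\le1$
$$p=\sum_\alpha\lambda_\alpha\,g_\alpha\overline{h_\alpha},\qquad g_\alpha\in A_\alpha,\quad |g_\alpha|\lesssim\rho_\alpha,\qquad \sum_\alpha\lambda_\alpha(\rho_\alpha^2+|h_\alpha|^2)\lesssim J^r. \tag{3.4}$$
Since $p$ is real,
$$K+p=\frac12\sum_\alpha\lambda_\alpha|g_\alpha+h_\alpha|^2+(K-E),\qquad E=\frac12\sum_\alpha\lambda_\alpha(|g_\alpha|^2+|h_\alpha|^2). \tag{3.5}$$
Here $\|E\|\lesssim J^r$, and $E$ has spectrum in $[-10w,10w]^r$ by (3). Lemma 3.3 with $v=10w$ thus handles $K-E$ for some $K\lesssim J^r$ independent of $p$. We put $\mathcal G_0$ and all windows into $\mathcal G$. For large $D_0$, these are at most $N/4$ elements. It remains to choose the scales and to represent the cells.

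*Factor width $k\ge\log d$.* Choose a power of two $L\asymp k^{1/r}$. Take all ratios $w_{j+1}/w_j$ equal to $L$, except that the last may be smaller. If $L/k^{1/r}$ is small enough, every product cell has dimension at most $k/2-1$. Add a basis of each cell to $\mathcal G$. This adds $O(d/\sqrt{D_0})^r\le N/4$ elements. Now (3.5) lies in $FW_k(U)$, and
$$J\le1+\frac{\log d}{\log L}\lesssim\frac{\log d}{\log(k\log d)}.$$

*DSOS.* Choose a power of two $L\asymp(\log d)^{1/(3r)}$. Use the ratio $L$ as long as $w_{j+1}\le w2^{-\sqrt{\log d}}$, and the ratio $2$ afterwards. Then
$$J\lesssim\frac{\log d}{\log L}+\sqrt{\log d}\lesssim\frac{\log d}{\log\log d}.$$

Give each product cell $(A,\rho)$ the norm $\sup|g|/\rho$. Add to $\mathcal G$ a $\frac12$-net of its unit ball, with at most $25^{\dim A}$ points. By successive approximation, every point of the ball equals $\sum_{i\ge0}2^{-i}g_i$ for some net points $g_i$. So each $g_\alpha$ is a nonnegative combination of net points with total weight $O(1)$. After splitting terms, we may assume in (3.4) that every $g_\alpha$ belongs to $\mathcal G$. Then (3.5) lies in $DSOS(U)$.

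Finally, we count the net points. Product cells with no factor from a level of ratio $L$ have dimension bounded in terms of $r$ alone. They contribute $O(d^rD_0^{-r/2})$ points, with a constant independent of $D_0$. There are $O(d^r2^{-\sqrt{\log d}})$ other product cells. Each has dimension $O((\log d)^{1/3})$, so together they contribute $o(d^r)$ points. The total is at most $N/4$ when $D_0$ and $d$ are large.

For $2\le k<\log d$, the claim follows from $DSOS(U)\subseteq FW_k(U)$. ∎

## 4. The limits of any fixed basis

The lower bound uses only the fact that the squares come from a limited number of small subspaces.

**Theorem 4.1.** *Let $W_1,\dots,W_M\subseteq V_d$ be subspaces of dimension at most $k$. Let $\mathcal C$ be the cone generated by the squares of their elements. Then*
$$\kappa(\mathcal C)\gtrsim\Big(\frac{\log d}{\log(k+\log M+\log d)}\Big)^r.$$

Taking $M=\binom Nk\le N^k$ gives the lower bounds in Theorem 2.3.

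We regard elements of $P_d$ as polynomials in the variables $\zeta_i=e(t_i)$, and evaluate them inside the unit disc. The aim is a linear functional that is large on one bounded form but small on all the available squares.

### 4.1. A random dual functional

Let $C_0$ be a large constant, and set
$$H=\lceil C_0(k+\log M+\log d)\rceil,\qquad m=H^6,\qquad J=\Big\lfloor\frac{\log d}{8\log m}\Big\rfloor,\qquad\delta_j=m^{-2j}.$$
Since $\kappa\ge1$, it suffices to prove that $\kappa\gtrsim J^r$ when $J\ge1$. Note that $J\le H$ and $\delta_J\ge d^{-1/4}$.

Take the complete $m$-ary tree of depth $J$, which has at most $d$ nodes. We place each node $I$ of depth $|I|=j$ at a random point $\zeta_I$ of the circle of radius $e^{-\delta_j}$. The root is at $e^{-1}$. The children of $I$ are drawn independently from the harmonic measure of the next circle, as seen from $\zeta_I$. Each node also receives an independent uniform sign $\varepsilon_I$.

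Let $G(\zeta,\xi)=\log|(1-\bar\xi\zeta)/(\zeta-\xi)|\ge0$. Call a nonroot node $I$ *good* if $\sum_{I'}G(\zeta_I,\zeta_{I'})\le1$, where the sum is over the other nonroot nodes. Define
$$\Lambda\psi=\sum_{I\text{ good}}m^{-|I|}\varepsilon_I\psi(\zeta_I),$$
and let $\mu$ be the uniform probability measure on the positions of the leaves. Clearly $|\Lambda\psi|\le J\|\psi\|$ for every polynomial $\psi$.

We will use Carleson's interpolation theorem [8] in the following form. There is an absolute constant $C_1$ such that, if points $\zeta_i$ of the open unit disc satisfy $\sum_{j\ne i}G(\zeta_i,\zeta_j)\le1$ for all $i$, then any values of modulus at most $1$ at these points are taken by an analytic function bounded by $C_1$ on the disc.

**Lemma 4.2.** *With probability at least $\frac12$, there is a real trigonometric polynomial $p$ with spectrum in $[-d,d]$ such that $\|p\|\le1$ and $|\Lambda(\zeta^dp)|\gtrsim J$.*

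*Proof.* Consider two distinct nonroot nodes. Let $a$ be the depth of their last common ancestor, and let $b>a$ be the larger of their depths. Pick one of the two that has depth $b$, and condition on the positions of the ancestor and of the other node. The picked node is then distributed by harmonic measure as seen from the ancestor. Its density with respect to the uniform measure is a Poisson kernel, bounded by $2/(1-e^{-\delta_a/2})\le8/\delta_a$.

The mean of $G(\cdot,\xi)$ on that circle is $-\log\max(e^{-\delta_b},|\xi|)\le\delta_b$. So the expected value of $G$ for this pair is at most $8m^{-2(b-a)}$.

Now fix $I$. There are at most $J^2$ choices for $a$ and $|I'|$, and each accounts for at most $m^{b-a}$ nodes $I'$. Hence
$$\mathbb E\sum_{I'}G(\zeta_I,\zeta_{I'})\le8J^2/m\le\tfrac14.$$
By Markov's inequality, $I$ fails to be good with probability at most $\frac14$. The weights $m^{-|I|}$ of the nonroot nodes sum to $J$. By Markov's inequality again, the good nodes have total weight at least $J/2$ with probability at least $\frac12$.

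On this event, choose an analytic $f$ with $|f|\le C_1$ and $f(\zeta_I)=\varepsilon_I$ at the good nodes. Then $\Lambda f\ge J/2$. The Fejér mean $f_d=\sum_{\nu<d}(1-\nu/d)\hat f(\nu)\zeta^\nu$ is also bounded by $C_1$. At every node,
$$|f-f_d|\le\frac{C_1}{d}\sum_{\nu\ge1}\nu e^{-\nu\delta_J}\le\frac{C_1}{d\delta_J^2}\le\frac{C_1}{\sqrt d}.$$
Set $p=\operatorname{Re}(\zeta^{-d}f_d)/C_1$ on the unit circle. Then $2C_1\zeta^dp=f_d+\zeta^df^*$, where $f^*$ is the polynomial equal to $\zeta^d\overline{f_d}$ on the circle. We have $\|f^*\|\le C_1$, and $|\zeta^d|\le\exp(-d^{3/4})$ at every node. Therefore $2C_1\Lambda(\zeta^dp)=\Lambda f+o(J)$. ∎

The form $p$ was chosen after seeing the tree. For a polynomial fixed in advance, the $J$ levels together contribute only a constant multiple of its mean modulus on the leaves.

**Lemma 4.3.** *For each fixed polynomial $\psi$, with probability at least $1-5de^{-H^2}$,*
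$$|\Lambda\psi|\le71\Big(\int|\psi|\,d\mu+e^{-H}\|\psi\|\Big).$$

*Proof.* Assume $\|\psi\|=1$ and put $u=\max(|\psi|,e^{-H})^{1/2}$. The function $\log u$ is subharmonic and takes values in $[-H/2,0]$. Fix a node $I$ that is not a leaf, and write $\langle\cdot\rangle$ for the average over its children.

Given $\zeta_I$, the expectation of $\log u$ at a child is at least $\log u(\zeta_I)$. By Hoeffding's inequality, $\langle\log u\rangle\ge\log u(\zeta_I)-1/J$, except with probability $\exp(-8m/(JH)^2)\le e^{-H^2}$. In that case, Jensen's inequality gives
$$\langle u^2\rangle\ge\langle u\rangle^2\ge e^{-2/J}u(\zeta_I)^2. \tag{4.1}$$

Next, condition on all positions. At a child with $u>2\langle u\rangle$, we have $|\psi|\le u^2\le4(u-\langle u\rangle)^2$. At the other children, we have $|\psi|\le4\langle u\rangle^2$. For the good children of this second kind, we apply Hoeffding's inequality to the signs, treating real and imaginary parts separately. Except with probability $4\exp(-m/(64J^2))\le4e^{-H^2}$, we get
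$$\Big|\frac1m\sum_{I'\text{ good child of }I}\varepsilon_{I'}\psi(\zeta_{I'})\Big|\le4\big(\langle u^2\rangle-\langle u\rangle^2\big)+\frac{\langle u\rangle^2}J. \tag{4.2}$$

With the stated probability, (4.1) and (4.2) hold for all $I$. Put $E_j=m^{-j}\sum_{|I|=j}u(\zeta_I)^2$. By (4.1), $E_{j+1}\ge e^{-2/J}E_j$, so $E_j\le e^2E_J$ for all $j$. By (4.1) and (4.2), the contribution of depth $j+1$ to $\Lambda\psi$ has modulus at most
$$4\big(E_{j+1}-e^{-2/J}E_j\big)+\frac{E_{j+1}}J\le4(E_{j+1}-E_j)+\frac{9e^2}{J}E_J.$$
The differences telescope, so $|\Lambda\psi|\le(4+9e^2)E_J\le71E_J$. Finally, $E_J\le\int|\psi|\,d\mu+e^{-H}$. ∎

### 4.2. Separating a bounded form from the cone

*Proof of Theorem 4.1.* Take $r$ independent copies $(\Lambda_i,\mu_i)$ of the construction. From now on, let $\Lambda=\bigotimes_i\Lambda_i$ and $\mu=\bigotimes_i\mu_i$.

Fix a polynomial $\Psi$ in $r$ variables with $\|\Psi\|\le1$. For leaves $\xi_1,\dots,\xi_{i-1}$ of the first $i-1$ trees, consider the univariate polynomial
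$$\zeta\mapsto(\Lambda_{i+1}\otimes\dots\otimes\Lambda_r)\,\Psi(\xi_1,\dots,\xi_{i-1},\zeta,\cdot).$$
It has norm at most $J^r$ and is independent of the $i$th tree. Apply Lemma 4.3 to each of these at most $rd^{r-1}$ polynomials, average over the leaves, and chain the inequalities for $i=1,\dots,r$. Except with probability $5rd^re^{-H^2}$, this gives
$$|\Lambda\Psi|\le71^r\Big(\int|\Psi|\,d\mu+rJ^re^{-H}\Big). \tag{4.3}$$

For $q\in V_d$, write $\tilde q=e(\frac d2\sum_it_i)\,q\in P_d$. Choose an $e^{-H}$-net of the unit sphere of each $(W_j,\|\cdot\|)$. These nets have at most $M(3e^H)^k$ points in total. For large $C_0$,
$$M(3e^H)^k\cdot5rd^re^{-H^2}<2^{-r}.$$
We can therefore fix an outcome in which Lemma 4.2 succeeds for all $r$ trees and (4.3) holds with $\Psi=\tilde q^{\,2}$ for every net point $q$.

Passing from a unit vector to a nearest net point changes $\tilde q^{\,2}$ by at most $2e^{-H}$ in norm. Also, $\|q\|^2\le N\int_{\mathbb T^r}q^2$ by Cauchy–Schwarz, and $(r+4)J^rNe^{-H}\le1$ for large $C_0$. So every $q\in\bigcup_jW_j$ satisfies
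$$|\Lambda(\tilde q^{\,2})|\le71^r\Big(\int|\tilde q|^2d\mu+(r+4)J^re^{-H}\|q\|^2\Big)\le71^r\Big(\int|\tilde q|^2d\mu+\int_{\mathbb T^r}q^2\Big). \tag{4.4}$$

Let $p=\prod_ip_i(t_i)$, with $p_i$ given by Lemma 4.2 for the $i$th tree, and let $Z=(\zeta_1\cdots\zeta_r)^d$. Then $\|p\|\le1$ and $|\Lambda(Zp)|\gtrsim J^r$.

Suppose that $K\ge1$ and $K+p=\sum_lq_l^2$, with each $q_l\in\bigcup_jW_j$. Then $Z(K+p)=\sum_l\tilde q_l^{\,2}$ as polynomials in $\zeta$. The bound $\sum_l|\tilde q_l|^2\le K+1$ holds on the torus, and hence on the polydisc by the maximum principle. Summing (4.4) over $l$ yields
$$|\Lambda(Z(K+p))|\le2\cdot71^r(K+1).$$
Since $|\Lambda Z|\le(J\exp(-d^{3/4}))^r\le1$, we conclude that $K\gtrsim J^r$. ∎

The theorem also shows how much freedom an adaptive method needs.

**Corollary 4.4.** *Fix $r$ and $K$. Let $\mathcal U$ be a finite set of matrices such that, whenever $\|p\|\le1$, we have $K+p\in SDSOS(U)$ for some $U\in\mathcal U$. Then $|\mathcal U|\ge\exp(d^{c})$ for large $d$, where $c=c(r,K)>0$.*

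*Proof.* Apply Theorem 4.1 to the sum of these cones, with $k=2$ and $M\le N^2|\mathcal U|$. ∎

**Remark 4.5.** We now compare these results with the closest earlier work. Fawzi [11] and Averkov [4] showed that small semidefinite blocks cannot represent the sum of squares cone exactly, even for binary forms. Their arguments do not estimate the approximation ratio. Song and Parrilo [17] gave quantitative bounds for instance-independent approximations of the semidefinite cone by small blocks, and Ghosh [13] studied LP gaps on the sphere. Both concern a growing number of variables. Matrix bounds do not transfer to our setting, because a form of high degree has many Gram matrices and only one of them needs to be simple.

Cristancho and Velasco [9] built polyhedral inner approximations from kernels and cubature rules. These converge as the degree of the kernel grows, whereas our certificates keep the degree of the form. Theorem 4.1 covers any polynomial-size list of such squares, including a pool of columns for the method of [1] that is fixed in advance. It does not cover arbitrary LPs, such as those that sample $p$ on a fine grid. Finally, the obstruction resembles the classical failure of local unconditional structure in the disc algebra [16], although we do not use that result.

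## 5. Forms in many variables

We now fix $d$ and let $V_d$ be the space of forms of degree $d$ in $n\ge2$ variables, with $N=\dim V_d$. Norms are taken on the unit sphere, and $1$ stands for $(\sum_ix_i^2)^d$. The cones and the ratio $\kappa$ are defined as before, and constants depend only on $d$. In this regime, the monomials are already optimal up to a constant. The proof follows the volume method of Barvinok and Blekherman [6, 7].

**Theorem 5.1.** *We have $\kappa(DSOS(I))\lesssim n^{d-1/2}$, and $\kappa(SDSOS(U))\gtrsim n^{d-1/2}$ for every $U$.*

*Proof.* Let $\|p\|\le1$, and let $T$ be the symmetric tensor of $p$. By polarization, $T$ is $O(1)$ on all $2d$-tuples of unit vectors. Fixing all but one index thus gives a vector of Euclidean norm $O(1)$, and hence of $\ell_1$ norm $O(\sqrt n)$. Viewed as an $n^d\times n^d$ matrix, $T$ therefore has absolute row sums at most some $K\lesssim n^{d-1/2}$. So $KI+T$ is diagonally dominant. It is a Gram matrix of $K+p$ for the vector $x^{\otimes d}$, whose entries are monomials. This proves the first claim.

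For the second claim, give $V_{2d}$ the $L^2$ norm of the uniform probability measure on the sphere. Let $D=\dim V_{2d}\asymp n^{2d}\asymp N^2$, and let $B_2$ and $B_\infty$ be the unit balls of the two norms. For each pair $i<j$, choose orthonormal $u,v\in V_d$ whose span contains $b_i$ and $b_j$. Let $\Pi$ be the convex hull of all the resulting points $\pm u^2,\pm v^2,\pm uv$.

There are $O(D)$ such points. Each has $L^2$ norm $O(1)$, by the inequality $\|q\|_4\lesssim\|q\|_2$ for $q\in V_d$, whose constant is independent of $n$ [10]. By Carathéodory's theorem, $\Pi$ is covered by $2^{O(D)}$ simplices with a vertex at $0$. Each has volume at most $O(1)^D/D!$, so $(\operatorname{vol}\Pi)^{1/D}\lesssim1/D$.

Suppose that $K>\kappa(SDSOS(U))$. The square $(\alpha u+\beta v)^2$ has mean $\alpha^2+\beta^2$ and lies in $2(\alpha^2+\beta^2)\Pi$. For $p\in B_\infty$, both $K+p$ and $K-p$ therefore lie in $2(K+1)\Pi$. Hence $B_\infty\subseteq4K\Pi$.

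It remains to bound the volume of $B_\infty$ from below. By rotation invariance, evaluation at a point of the sphere has norm $\sqrt{\dim V_j}$ on $V_j$. Applying this to $f^n$ gives $\|f\|\lesssim\|f\|_{2n}$ for $f\in V_{2d}$, because $\dim V_{2dn}\le2^{(2d+1)n}$.

Now let $f$ be uniform on the boundary of $B_2$. Each value of $f$ is distributed as $\sqrt D$ times a coordinate of a random unit vector, so $\mathbb E\|f\|_{2n}^{2n}\le(2n)^n$. Thus $\mathbb E\|f\|\lesssim\sqrt n$. Polar coordinates and Jensen's inequality give
$$\Big(\frac{\operatorname{vol}B_\infty}{\operatorname{vol}B_2}\Big)^{1/D}=\big(\mathbb E\|f\|^{-D}\big)^{1/D}\gtrsim n^{-1/2}.$$
Since $(\operatorname{vol}B_2)^{1/D}\asymp D^{-1/2}$, we obtain $K\gtrsim\sqrt{D/n}\asymp n^{d-1/2}$. ∎

### 5.1. Open problems

Theorem 2.3 treats growing degree on products of circles, and Theorem 5.1 treats fixed degree on spheres.

**Open Problem 1.** For forms on the sphere in a fixed number $n\ge3$ of variables, how does $\inf_U\kappa(DSOS(U))$ grow with $d$?

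Our construction gives no control on the conditioning of the basis.

**Open Problem 2.** Can the order $\log d/\log\log d$ for binary forms be attained by a basis that is orthonormal on the circle?
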